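# Exact Price Support of Welfare Maxima in Large Random Economies with Nonconvexities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical Lagrangian of a nonconvex planning problem need not have a saddle point. We show that its multipliers are nevertheless, with high probability, exact competitive prices. There are $N$ consumers, a fixed number of goods and a convex technology. Utilities are arbitrary upper semicontinuous functions on uniformly bounded compact sets. They are subject to independent taste and scale shocks with bounded densities. A planner maximizes a sum of utilities with fixed weights. Call an optimum regular if a fixed fraction of consumers receive interior bundles at which utility is uniformly smooth and increasing. With probability at least $1-C/\sqrt N$, every regular optimum is a competitive equilibrium with lump-sum transfers, and every consumer receives his unique demand. The rate is sharp. The conclusion can hold while the duality gap is positive with probability bounded away from zero.

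## 1 Introduction

Indivisible labor, fixed costs of working and a taste for specialized consumption all make the household problem nonconvex. Farrell [10] and Rothenberg [20] asked how much of price theory survives such nonconvexities when there are many agents. The question returns in macroeconomics, where Rogerson [19] convexifies labor supply with lotteries and Prescott, Rogerson and Wallenius [18] use the timing of work over the life cycle. One reason to convexify is the method of Negishi [17]: maximize a weighted sum of utilities, and read competitive prices off the Lagrange multipliers. This step rests on the second welfare theorem, which in a finite economy rests on convexity.

Tarafdar [23] proposes to keep the classical Lagrangian in nonconvex problems, and lists Negishi methods among the intended uses. Her Theorem 6 asserts that a Lipschitz objective and the Mangasarian–Fromovitz condition give a zero duality gap. Once the constraints are actually relaxed, this fails.¹ Maximizing $a^2$ over $[0,1]$ subject to $a\le 1/2$ gives the value $1/4$, while the dual value is $1/2$. But a saddle point is more than decentralization requires. A consumer need not maximize utility less expenditure. He need only maximize utility within his budget.

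We show that this weaker property holds exactly, for all consumers at once, in most large economies. Start from arbitrary upper semicontinuous utilities on uniformly bounded compact sets, a convex technology and fixed welfare weights. Perturb each consumer's marginal utilities and efficiency units by independent shocks with bounded densities. Theorem 5 says that, outside an event of probability $C/\sqrt N$, any welfare maximum at which a fixed fraction of consumers are smooth and interior is a competitive equilibrium with transfers. Its multipliers are the prices. Every consumer may have nonconvex preferences, and no lotteries or nonlinear prices are used. Theorem 7 shows that the rate is sharp, that the shocks to efficiency units cannot be dropped, and that the result is not a consequence of zero duality gap.

The reason is that a failure needs two coincidences. Some consumer must be nearly indifferent, in the Lagrangian, between his own bundle and another. This has probability of order $1/N$, so it can easily happen to someone. The other bundle must also cost almost the same as his own, which contributes a further factor $1/\sqrt N$. The work is to prove these estimates for utilities that may have ties at every scale, and at prices that depend on the shocks.

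The closest earlier results are the second welfare theorems for large economies. Hildenbrand [13] obtains exact support with a continuum of agents. In finite economies, Khan and Rashid [15], Mas-Colell [16] and Anderson [2] obtain approximate forms of support. These apply to general Pareto optima, whereas we treat welfare maxima and obtain exact support. Guesnerie [12] obtains prices that satisfy first order conditions. The bounds of Starr [22], Aubin and Ekeland [3], and Dey and Xu [7] measure how far a large problem is from equilibrium or strong duality. D'Agata [6] constructs nearby economies that have exact equilibria. Hübner [14] bounds the probability of exact equilibrium in random markets with transferable utility. There equilibrium is equivalent to zero duality gap, and his bound tends to one as the share of nonconvex agents vanishes.

Several of our tools have precedents. Scale shocks are the device for dispersing preferences used by Dierker, Dierker and Trockel [8] and Grandmont [11]. Linear perturbations appear in Spingarn and Rockafellar [21] and, with conditioning on all but one coefficient, in Beier and Vöcking [4]. Spreading a trade over many smooth consumers is familiar from [1] and [16]. Lemma 4 is a nonsmooth version of the Alexandrov–Bakelman–Pucci argument [5]. The proof of Proposition 1 adapts the cap coverings of Ewald, Larman and Rogers [9].

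Section 2 states the estimate on convex functions that we need. Section 3 sets up the economy and proves the main theorem. Section 4 gives applications and the sharpness result. Two longer proofs are in the Appendix.

¹ The Lagrangian in equation (3.1.1) of [23] equals $-\infty$ off the feasible set. With that convention the min-max identity holds with zero multipliers, and says nothing about prices.

## 2 Mathematical Preliminaries

Throughout, $\ell\ge2$, $|\cdot|$ is the Euclidean norm, and $\operatorname{meas}$ is Lebesgue outer measure. We write $a\circ\xi$ for the coordinatewise product. For nonzero vectors, $\sin(\eta,\eta')$ is the sine of the angle between the lines they span. It satisfies the triangle inequality.

We use two standard facts.

- *The Hardy–Littlewood inequality.* Let $\varphi:\mathbf R\to\mathbf R$ be nondecreasing with values in an interval of length $L$. The set of $t$ such that $(\varphi(t')-\varphi(t))/(t'-t)\ge\lambda$ for some $t'\ne t$ has measure at most $CL/\lambda$, with $C$ absolute.
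- *John's theorem.* A planar compact convex set $M$ with nonempty interior satisfies $c+E\subset M\subset c+2E$ for some point $c$ and some ellipse $E$ centered at the origin.

### 2.1 Flat Vectors of Convex Functions

Let $G:\mathbf R^\ell\to\mathbf R$ be convex and Lipschitz with modulus $K$, so that $G$ is differentiable almost everywhere. Fix $\tau>0$. A vector $\eta\neq0$ is *$\tau$-flat* at a point of differentiability $z$ if

$$G(z+v)\ge G(z)+(\nabla G(z)+\eta)\cdot v-\tau|\eta|^2\quad\text{for all }v. \tag{2.1.1}$$

When $G$ is a value function and $\nabla G(z)$ is the optimal choice, a flat vector is a change of choice that costs very little.

Let $F(0)$ be the set of points that have a $\tau$-flat vector. For $0<w\le1$, let $F(w)$ be the set of points that have two $\tau$-flat vectors $\eta,\eta'$ with $\sin(\eta,\eta')\ge w$. These are Borel sets.

### 2.2 The Measure of Near Ties

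The next result says that one flat direction is rare and two are much rarer. The two vectors may have very different lengths.

**Proposition 1** *For every ball $B$ of radius $R$,*

$$\operatorname{meas}(F(0)\cap B)\le C\tau,\qquad \operatorname{meas}(F(w)\cap B)\le C\tau^2/w^2,$$

*where $C$ depends only on $\ell$, $K$ and $R$.*

**Proof.** See the Appendix. ■

## 3 The Classical Lagrangian and Exact Price Support

There are $\ell$ goods and $N$ consumers. Consumer $i$ has a baseline set $S_i\subset\mathbf R^\ell$, a baseline utility $U_i:S_i\to\mathbf R$, and a type $(a_i,\theta_i)$. His consumption set and utility are

$$X_i=\{a_i\circ\xi:\xi\in S_i\},\qquad u_i(a_i\circ\xi)=U_i(\xi)+\theta_i\cdot\xi .$$

Thus $a_i$ sets his units for each good and $\theta_i$ shifts his marginal utilities. The set of attainable aggregate bundles is $Y$, which incorporates endowments, production and any free disposal. Given weights $\alpha_i$, put $f_i=\alpha_iu_i$. The planner solves

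$$V=\max\Big\{\sum_i f_i(x_i):\ x_i\in X_i,\ \sum_i x_i\in Y\Big\}. \tag{3.0.1}$$

A solution is called an *optimum*. We fix a constant $K\ge2$ and take $N\ge4K^4$.

*Assumption 1: Each $S_i$ is a nonempty compact subset of $\{|\xi|\le K\}$, each $U_i$ is upper semicontinuous, and $\alpha_i\in[1/K,K]$. The set $Y$ is closed and convex. These data are not random.*

*Assumption 2: The types $(a_i,\theta_i)$ are independent. Each takes values in $[1/K,K]^\ell\times[-K,K]^\ell$ and has a density bounded by $K$.*

Since $K$ is arbitrary, the shocks may be confined to any fixed small neighborhood of $a_i=(1,\dots,1)$, $\theta_i=0$. Randomly sampled utilities, weights and endowments are covered by conditioning, provided Assumption 2 holds given them.

From now on $C$ denotes constants that depend only on $\ell$ and $K$. The events we estimate are, up to null sets, projections of Borel sets. Hence they are Lebesgue measurable.

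An optimum exists whenever (3.0.1) is feasible. Almost surely there is at most one. Indeed, for fixed scales $V$ is convex in $(\theta_1,\dots,\theta_N)$, and each optimum $x_i=a_i\circ\xi_i$ supplies the subgradient $(\alpha_i\xi_i)_i$. So the optimum is unique wherever $V$ is differentiable.

### 3.1 Saddle Points and Competitive Allocations

The classical Lagrangian is

$$L(x,y,p)=\sum_i\big(f_i(x_i)-p\cdot x_i\big)+p\cdot y,\qquad x_i\in X_i,\ y\in Y,$$

and the duality gap is $\inf_p\sup_{x,y}L-V$. At a saddle point, each $x_i$ maximizes its own term $f_i(x')-p\cdot x'$ over $X_i$.

A feasible allocation $x$ is *competitive at $p$* if $\sum_ix_i$ maximizes $p\cdot y$ over $Y$ and each $x_i$ maximizes $u_i$ over $\{x'\in X_i:p\cdot x'\le p\cdot x_i\}$. This is a Walrasian equilibrium with lump-sum transfers.

We say that consumer $i$ is *displaced* at $(x,p)$ if some $x'\in X_i$ with $x'\ne x_i$ satisfies

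$$p\cdot x'\le p\cdot x_i,\qquad u_i(x')\ge u_i(x_i). \tag{3.1.1}$$

A consumer who is not displaced has $x_i$ as his unique demand.

### 3.2 A Regularity Condition

Consumer $j$ is *flexible* at $x$ if the closed ball of radius $1/K$ about $x_j$ lies in $X_j$, and

$$f_j(x_j+v)\ge f_j(x_j)+g_j\cdot v-K|v|^2\qquad(|v|\le1/K) \tag{3.2.1}$$

for some vector $g_j$ with $|g_j|\le K$ and all coordinates at least $1/K$. Inequality (3.2.1) holds with $g_j=\nabla f_j(x_j)$ if $f_j$ is $C^2$ on the ball with Hessian bounded by $K$. No concavity is required.

An optimum is *regular* if at least $N/K$ consumers are flexible at it. This condition plays the part of a constraint qualification. Section 4.1 gives conditions on the primitives that imply it.

### 3.3 A Multiplier Rule

Put $\kappa=2K^2/N$. Every bundle has norm at most $K^2$.

**Proposition 2** *Under Assumption 1, let $x$ be a regular optimum. The vectors $g_j$ of the flexible consumers have a common value $p$, called the multiplier, and:*

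*(i) $\sum_i x_i$ maximizes $p\cdot y$ over $Y$.*

*(ii) For every $i$ and every $d$ with $|d|\le2K^2$, there are $x_j'\in X_j$, $j\ne i$, with $|x'_j-x_j|\le|d|$, $\sum_{j\ne i}(x_j'-x_j)=-d$, and*

$$\sum_{j\ne i}f_j(x_j')\ge\sum_{j\ne i}f_j(x_j)-p\cdot d-\kappa|d|^2 .$$

*(iii) For every $i$ and every $x'\in X_i$,*

$$f_i(x')-f_i(x_i)\le p\cdot(x'-x_i)+\kappa|x'-x_i|^2. \tag{3.3.1}$$

**Proof.** Moving a small bundle $v$ between flexible consumers $j$ and $j'$ cannot raise welfare. Hence $(g_j-g_{j'})\cdot v\le2K|v|^2$ for all small $v$, and $g_j=g_{j'}$.

For (i), let $y\in Y$ and give $t(y-\sum_ix_i)$ to one flexible consumer. This is feasible for small $t>0$, so $p\cdot(y-\sum_ix_i)\le0$.

For (ii), let $M$ be the number of flexible consumers other than $i$. Then $M\ge N/(2K)$, so $|d|/M\le1/K$. Take $d/M$ from each of them and apply (3.2.1), using $K/M\le\kappa$.

Part (iii) follows from (ii), with $d=x'-x_i$, and the optimality of $x$. ■

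### 3.4 Exact Price Support

The multiplier depends on every consumer's type, so we cannot treat it as given. The next two lemmas control this dependence.

**Lemma 3** *Fix the types of all consumers except $i$. Let $x$ and $\tilde x$ be regular optima for two types of consumer $i$, with multipliers $p$ and $\tilde p$. If $j\neq i$ is flexible at $x$, then*

$$\frac{|p-\tilde p|^2}{8K^2}\le(p-\tilde p)\cdot(\tilde x_j-x_j)+3\kappa|\tilde x_j-x_j|^2. \tag{3.4.1}$$

*Moreover, $|p-\tilde p|\le C/\sqrt N$.*

**Proof.** Write $\Delta=p-\tilde p$ and $d_j=\tilde x_j-x_j$. For any $j\ne i$, adding (3.3.1) at the two optima gives

$$0\le\Delta\cdot d_j+2\kappa|d_j|^2. \tag{3.4.2}$$

If $j$ is flexible at $x$ and $|v|\le1/K$, then (3.2.1) and two uses of (3.3.1) give

$$\begin{aligned}f_j(x_j)+p\cdot v-K|v|^2&\le f_j(\tilde x_j)+\tilde p\cdot(v-d_j)+\kappa|v-d_j|^2\\&\le f_j(x_j)+p\cdot d_j+\kappa|d_j|^2+\tilde p\cdot(v-d_j)+\kappa|v-d_j|^2 .\end{aligned}$$

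Since $2\kappa\le K$, it follows that $\Delta\cdot v-2K|v|^2\le\Delta\cdot d_j+3\kappa|d_j|^2$. Taking $v=\Delta/(4K^2)$ gives (3.4.1).

By Proposition 2(i), $\Delta\cdot\sum_{j}d_j\le0$. Hence $\sum_{j\ne i}\Delta\cdot d_j\le-\Delta\cdot d_i\le C$. Sum (3.4.1) over the flexible $j\ne i$ and (3.4.2) over the other $j\ne i$. As $N\kappa=2K^2$, we obtain $N|\Delta|^2\le C$. ■

Now put $\tau=2K^3\kappa=4K^5/N$, so that

$$\kappa|a_i\circ\eta|^2/\alpha_i\le\tfrac{\tau}{2}|\eta|^2\quad\text{for all }\eta. \tag{3.4.3}$$

Define

$$G_i(z)=\max_{\xi\in S_i}\big\{U_i(\xi)-\tau|\xi|^2+z\cdot\xi\big\}.$$

This function is convex and Lipschitz with modulus $K$, and it does not depend on anyone's type. To a regular optimum with $x_i=a_i\circ\xi$ and multiplier $p$ we attach the point

$$z=\theta_i+s,\qquad s=2\tau\xi-a_i\circ p/\alpha_i. \tag{3.4.4}$$

The feedback of $\theta_i$ on the allocation and on prices cannot concentrate this point in a small set.

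**Lemma 4** *Fix $a_i$ and the types of all other consumers. Let $\Theta$ be the set of values of $\theta_i$ for which the optimum exists, is unique and is regular. Then for every $B\subset\mathbf R^\ell$,*

$$\operatorname{meas}\{\theta\in\Theta:z(\theta)\in B\}\le\operatorname{meas}B .$$

**Proof.** Assume $\Theta\neq\emptyset$, and drop the index $i$ from $a,\alpha,S,U,G$. For $\theta\in\Theta$, write $x(\theta),\xi(\theta),p(\theta),s(\theta),V(\theta)$ for the associated objects. We approximate $z(\cdot)$ by piecewise translations.

For $\theta'\in\Theta$ define

$$A_{\theta'}(\xi)=\frac1\alpha\Big[\sum_{j\ne i}f_j(x_j(\theta'))-(a\circ p(\theta'))\cdot(\xi-\xi(\theta'))\Big]-\tau|\xi-\xi(\theta')|^2+\tau|\xi|^2 .$$

This is an affine function with slope $s(\theta')$. For $\xi\in S$ put

$$\Phi(\theta,\theta',\xi)=U(\xi)-\tau|\xi|^2+\theta\cdot\xi+A_{\theta'}(\xi).$$

Start from $x(\theta')$, give consumer $i$ the bundle $a\circ\xi$, and adjust the others as in Proposition 2(ii). The result is feasible, and each bundle moves by at most $K|\xi-\xi(\theta')|$. By (3.4.3), its welfare $W$ under the taste $\theta\in\Theta$ satisfies

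$$\Phi(\theta,\theta',\xi)+\tfrac\tau2|\xi-\xi(\theta')|^2\le W/\alpha\le V(\theta)/\alpha=\Phi(\theta,\theta,\xi(\theta)). \tag{3.4.5}$$

Choose $\theta^1,\theta^2,\ldots\in\Theta$ so that the functions $A_{\theta^k}$ are dense in $\{A_{\theta'}:\theta'\in\Theta\}$. For $\theta\in\mathbf R^\ell$, let $k_n(\theta)$ be the least $k\le n$ that maximizes $\max_{\xi\in S}\Phi(\theta,\theta^k,\xi)$. Put

$$z_n(\theta)=\theta+s(\theta^{k_n(\theta)}).$$

The map $z_n$ is a translation on each of finitely many Borel sets.

Suppose $G$ is differentiable at $z=z_n(\theta)$, and let $\xi=\nabla G(z)$. Then the pair $(k_n(\theta),\xi)$ maximizes $\Phi(\theta,\theta^k,\cdot)$ jointly. So $k_n(\theta)$ maximizes $A_{\theta^k}(\xi)$ over $k\le n$. Any other $k$ that does so also forms a maximizing pair with $\xi$, and is therefore larger than $k_n(\theta)$. Thus $z$ determines $k_n(\theta)$, and hence $\theta$. The translated pieces therefore overlap only in a null set, and

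$$\operatorname{meas}z_n^{-1}(O)\le\operatorname{meas}O\quad\text{for every open }O. \tag{3.4.6}$$

Next fix $\theta\in\Theta$. Write $\theta_n'=\theta^{k_n(\theta)}$, and let $\xi_n$ maximize $\Phi(\theta,\theta'_n,\cdot)$. By density, $\Phi(\theta,\theta_n',\xi_n)\to V(\theta)/\alpha$. By (3.4.5), $\xi_n-\xi(\theta_n')\to0$, and the adjusted allocations have welfare tending to $V(\theta)$.

The feasible set is compact, welfare is upper semicontinuous, and the optimum is unique. So the adjusted allocations converge to $x(\theta)$, and hence $x(\theta_n')\to x(\theta)$. By (3.4.1), $p(\theta'_n)\to p(\theta)$. Therefore $z_n(\theta)\to z(\theta)$.

For any open $O\supset B$, the set in the lemma is thus contained in $\liminf_n z_n^{-1}(O)$. By Fatou's lemma and (3.4.6), its measure is at most $\operatorname{meas}O$. Take the infimum over $O$. ■

We can now prove the main result.

**Theorem 5** *Under Assumptions 1 and 2, there is a constant $C=C(\ell,K)$ with the following property. For each $i$, the probability that consumer $i$ is displaced at some regular optimum and its multiplier is at most $CN^{-3/2}$.*

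*Consequently, with probability at least $1-C/\sqrt N$, every regular optimum is competitive at its multiplier and gives every consumer his unique demand.*

**Proof.** We may ignore the null event that there are several optima. Fix $i$ and the types of the other consumers. If no type of consumer $i$ gives a regular optimum, there is nothing to estimate. Otherwise let $p_0$ be the multiplier at one such optimum. By Lemma 3, every other such multiplier lies within $C\sqrt\tau$ of $p_0$.

*Step 1: displacement produces a flat vector nearly orthogonal to prices.* Consider a regular optimum with $x_i=a\circ\xi$ and multiplier $p$, and define $z$ by (3.4.4). Then $z$ lies in a ball $B_0$ whose radius depends only on $\ell$ and $K$. Let $J(\xi')=U_i(\xi')-\tau|\xi'|^2+z\cdot\xi'$. For $x'=a\circ(\xi+\eta)\in X_i$,

$$J(\xi+\eta)-J(\xi)=\frac{f_i(x')-f_i(x_i)-p\cdot(x'-x_i)}{\alpha_i}-\tau|\eta|^2. \tag{3.4.7}$$

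By (3.3.1) and (3.4.3) this is nonpositive. So $G_i(z)=J(\xi)$, and $\xi=\nabla G_i(z)$ if $G_i$ is differentiable at $z$.

Suppose $x'$ satisfies (3.1.1). Then the fraction in (3.4.7) is nonnegative, so for every $v$,

$$G_i(z+v)\ge J(\xi+\eta)+(\xi+\eta)\cdot v\ge G_i(z)+(\xi+\eta)\cdot v-\tau|\eta|^2 .$$

Thus $\eta$ is $\tau$-flat at $z$ if $G_i$ is differentiable there. Also (3.1.1) and (3.3.1) give $-\kappa|a\circ\eta|^2\le p\cdot(a\circ\eta)\le0$. Hence

$$|(a\circ p_0)\cdot\eta|\le C\sqrt\tau\,|\eta|. \tag{3.4.8}$$

Let $B(a)$ be the set of $z\in B_0$ at which either $G_i$ is not differentiable or some $\tau$-flat vector satisfies (3.4.8). By Assumption 2 and Lemma 4, the conditional probability that $i$ is displaced is at most

$$K\int_{[1/K,K]^\ell}\operatorname{meas}B(a)\,da. \tag{3.4.9}$$

*Step 2: averaging over scales.* For $z\in F(0)$, let $w(z)$ be the supremum of $\sin(\eta,\eta')$ over pairs of $\tau$-flat vectors of $G_i$ at $z$. Let $e$ be the unit vector along one of them. The unit vector along any other is within $\sqrt2\,w(z)$ of $e$ or $-e$. So $z\in B(a)$ implies

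$$|a\cdot(p_0\circ e)|\le C(\sqrt\tau+w(z)).$$

Since $|p_0\circ e|\ge1/K$, the set of such $a$ has measure at most $C(\sqrt\tau+w(z))$. By Fubini's theorem and Proposition 1, (3.4.9) is at most

$$C\int_{F(0)\cap B_0}(\sqrt\tau+w(z))\,dz\le C\tau^{3/2}+C\int_0^\infty\min\{\tau,\tau^2/w^2\}\,dw\le C\tau^{3/2}.$$

Integrating over the other types gives the first assertion. The second follows by summing over $i$ and using Proposition 2(i). ■

The theorem concerns welfare maxima for weights chosen independently of the shocks. It makes no claim about other Pareto optima, about equilibrium without transfers, or about nonconvex technologies.

## 4 Applications

### 4.1 Negishi's Method in Exchange Economies

A finite version of the Inada conditions makes every optimum regular. Let $Y=\{\omega\}$. Suppose there is a set $I$ of at least $N/K$ consumers such that the following hold for all realizations of the types.

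(a) For $j\in I$, $X_j$ is a box $\prod_k[0,m_{jk}]$ and $f_j$ is $C^2$ on it. Its gradient and Hessian have norm at most $K$, and its first partial derivatives are at least $1/K$.

(b) The problem is feasible. In every feasible allocation, the average quantity of good $k$ held by the members of $I$ lies in $[c_k,c_k']$, where $1/K\le c_k\le c_k'\le m_{jk}-1/K$ for all $j\in I$.

(c) For $j,j'\in I$, the inequality $\partial_kf_j(x)>\partial_kf_{j'}(x')$ holds if $x_k<1/K$ and $x_k'\ge c_k$. It also holds if $x_k\le c_k'$ and $x'_k>m_{j'k}-1/K$.

**Corollary 6** *Under Assumptions 1 and 2 and conditions (a)–(c), the optimum is competitive with probability at least $1-C/\sqrt N$.*

**Proof.** Suppose that at an optimum some $j\in I$ holds less than $1/K$ of good $k$. By (b), some $j'\in I$ holds at least $c_k$. By (c), a small transfer from $j'$ to $j$ raises welfare, which is impossible. In the same way, no $j'\in I$ holds more than $m_{j'k}-1/K$. So every member of $I$ is flexible, and Theorem 5 applies. ■

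### 4.2 Nonconvexities in Labor Services

Let a household choose consumption $c$ in a compact interval and hours $l$ in any compact subset of $[0,1]$. Hours produce $g(l)$ units of labor services, where $g$ is continuous and strictly increasing. This includes indivisible labor [19] and the convex-concave function of [23, Section 4.2].

Take $S_i$ to be the set of pairs $(c,-g(l))$. The second coordinate of $a_i$ is then the household's productivity. A continuous concave production function $P$ gives the closed convex set $Y=\{(y_1,-y_2):y_2\ge0,\ y_1\le P(y_2)\}$.

Here regularity asks that a fixed share of households be interior in consumption and hours, where utility is smooth as a function of consumption and services. The rest may be unemployed, at a kink of $g$, or confined to a fixed workweek. Under Assumptions 1 and 2, with probability at least $1-C/\sqrt N$, every regular optimum is decentralized by lump-sum transfers and a single wage per unit of services.

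### 4.3 A Quadratic Economy

Let $\ell=2$, $\alpha_i=1$, $S_i=[0,20]^2$ and $Y=\{\omega\}$, where $\omega=(10N,10N)$. With $b=(110,110)$ and $v=(1,-1)$, put

$$U_i(\xi)=b\cdot\xi-\tfrac12|\xi|^2+\nu_i|v\cdot\xi|,$$

where $\nu_i=1$ for $i\le N/1000$ and $\nu_i=0$ otherwise. The first group has a taste for specialization. Let $a_i$ be uniform on $[1,1.01]^2$ and $\theta_i$ uniform on $[-1,1]^2$, all independent.

**Theorem 7** *There are $K$ and $c>0$ such that, for all large $N$, this economy satisfies Assumptions 1 and 2, every optimum is regular, and:*

*(i) The duality gap is positive with probability at least $c$.*

*(ii) With probability at least $c/\sqrt N$, the optimum is not competitive at any prices.*

*(iii) If the scales are instead fixed at $a_i=(1,1)$, the probability in (ii) is at least $c$.*

**Proof.** See the Appendix. ■

Part (ii) shows that the rate in Theorem 5 cannot be improved. By (i) and Theorem 5, with probability bounded away from zero the classical Lagrangian of this economy has no saddle point, and yet its multipliers are exact equilibrium prices.

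## 5 Appendix

### Proof of Proposition 1

In this proof, flat means $\tau$-flat.

*Step 1: an estimate on lines.* Let $e$ be a unit vector, $I$ a compact interval of length $|I|$, and $0<\sigma\le1$. Consider the points $z$ that have a flat vector $\eta$ with

$$|e\cdot\eta|\ge\sigma|\eta|,\qquad e\cdot\nabla G(z)\in I,\qquad e\cdot(\nabla G(z)+\eta)\in I. \tag{5.0.1}$$

We claim that on each line parallel to $e$ they form a set of length at most $C\tau|I|/\sigma^2$.

Let $\varphi$ be the right derivative of $G$ along the line, truncated to $I$. It is nondecreasing. At a point satisfying (5.0.1), put $\beta=e\cdot\eta$ and $h=2\tau|\eta|^2/\beta$. Then (2.1.1) gives

$$G(z+he)-G(z)-h\,e\cdot\nabla G(z)\ge h\beta/2 .$$

By convexity, and since $e\cdot\nabla G(z)+\beta/2\in I$, the difference quotient of $\varphi$ between $z$ and $z+he$ is at least $\beta/(2h)\ge\sigma^2/(4\tau)$. This holds for either sign of $\beta$. The claim follows from the Hardy–Littlewood inequality.

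*Step 2: the first bound.* Let $G^*$ be the convex conjugate of $G$, and put

$$H_z(\zeta)=G^*(\zeta)+G(z)-z\cdot\zeta .$$

This function is nonnegative, convex, lower semicontinuous, and infinite for $|\zeta|>K$. It vanishes at $\nabla G(z)$. A vector $\eta\neq0$ is flat at $z$ exactly when $H_z(\nabla G(z)+\eta)\le\tau|\eta|^2$.

In particular $|\nabla G(z)+\eta|\le K$ for flat $\eta$. So every flat vector satisfies (5.0.1) for some coordinate vector $e$, with $\sigma=\ell^{-1/2}$ and $I=[-K,K]$. Step 1 and Fubini's theorem give the first bound.

*Step 3: the second bound in the plane.* Let $\ell=2$. We show that $\operatorname{meas}F(w)\le C\tau^2K^2/w^2$, with $C$ absolute.

For $z\in F(w)$, let $r(z)\le2K$ be the greatest length of a flat vector at $z$. It is attained, by lower semicontinuity. Define the *cap* and the *core* of $z$ by

$$M_z=\{\zeta:H_z(\zeta)\le\tau r(z)^2\},\qquad M_z'=\{\zeta:\zeta+\tfrac18(M_z-M_z)\subset M_z\}.$$

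The cap is compact and convex. It contains $\nabla G(z)$, and $\nabla G(z)+\eta$ for every flat $\eta$, so it has nonempty interior. If $c+E\subset M_z\subset c+2E$ as in John's theorem, then $c+E/2\subset M_z'$. Hence $\operatorname{meas}M'_z\ge\operatorname{meas}M_z/16$.

Sort the points of $F(w)$ into dyadic classes according to $r(z)$. Go through the classes from the largest to the smallest. In each, select a maximal family whose cores are disjoint from one another and from the cores already selected. The selected cores have positive area and lie in the disc of radius $K$. So there are countably many, with total area at most $\pi K^2$.

Every $\tilde z\in F(w)$ can be assigned to a selected $z$ such that the two cores meet and $r(\tilde z)\le2r(z)$. It suffices to show that the points assigned to $z$ have measure at most $C\tau^2w^{-2}\operatorname{meas}M'_z$.

Fix a selected $z$. Write $\xi=\nabla G(z)$, $r=r(z)$ and $\varepsilon=\tau r^2$. Let $\eta$ be a flat vector of length $r$, let $e$ be a unit vector orthogonal to it, and let $d$ be the width of $M_z$ in the direction $e$. By convexity,

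$$\operatorname{meas}M_z\ge rd/2. \tag{5.0.2}$$

Let $\tilde z$ be assigned to $z$, and let $\zeta$ belong to both cores. We have $H_{\tilde z}\le4\varepsilon$ on $M_{\tilde z}$. Also $H_{\tilde z}$ equals $H_z$ plus an affine function of slope $z-\tilde z$. We draw two conclusions.

First, $\zeta\pm\eta/8\in M_z$, so

$$\pm\tfrac18(\tilde z-z)\cdot\eta=\big[H_z(\zeta\pm\eta/8)-H_z(\zeta)\big]-\big[H_{\tilde z}(\zeta\pm\eta/8)-H_{\tilde z}(\zeta)\big]\le5\varepsilon .$$

Thus $\tilde z$ lies in a fixed strip of width $80\tau r$ parallel to $e$.

Second, let $v\in\frac18(M_{\tilde z}-M_{\tilde z})$. Then $\zeta\pm v\in M_{\tilde z}$. The functions $H_z$ and $H_{\tilde z}$ have the same second differences, so

$$H_z(\zeta+v)\le H_z(\zeta+v)+H_z(\zeta-v)\le2H_z(\zeta)+8\varepsilon\le10\varepsilon .$$

As $H_z(\xi)=0$, convexity gives $\xi+(\zeta+v-\xi)/10\in M_z$. Hence $|e\cdot(\zeta+v-\xi)|\le10d$. Since $|e\cdot(\zeta-\xi)|\le d$, we get $|e\cdot v|\le11d$. Taking $v=(\zeta'-\zeta)/8$ shows that

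$$|e\cdot(\zeta'-\xi)|\le89d\quad\text{for every }\zeta'\in M_{\tilde z}. \tag{5.0.3}$$

Because $\tilde z\in F(w)$, one of its flat vectors $\tilde\eta$ has $\sin(\tilde\eta,\eta)\ge w/2$. That is, $|e\cdot\tilde\eta|\ge(w/2)|\tilde\eta|$. By (5.0.3), $\tilde z$ satisfies (5.0.1) with $\sigma=w/2$ and $I=[e\cdot\xi-89d,\ e\cdot\xi+89d]$.

Apply Step 1 to each line in the strip. The points assigned to $z$ have measure at most

$$80\tau r\cdot C\tau d/w^2\le C\tau^2w^{-2}\operatorname{meas}M_z',$$

by (5.0.2). This completes the planar case.

*Step 4: higher dimensions.* The set of two-dimensional subspaces of $\mathbf R^\ell$ is compact. So there are finitely many orthogonal projections $P$ of rank two such that, on each two-dimensional subspace, one of them satisfies $|Pv|\ge|v|/2$.

Let $z\in F(w)$, with flat vectors $\eta,\eta'$, and choose $P$ for their span. By (2.1.1), $P\eta$ and $P\eta'$ are $4\tau$-flat for the restriction of $G$ to the plane $z+\operatorname{range}P$. On the span, $P$ reduces areas by a factor of at most $4$, so $\sin(P\eta,P\eta')\ge w/4$. Apply Step 3 on each plane parallel to $\operatorname{range}P$ that meets $B$. Integrating over these planes and summing over $P$ gives the second bound. ■

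### Proof of Theorem 7

*Step 1: regularity.* Replacing $|v\cdot\xi|$ by $\sigma v\cdot\xi$, with $\sigma=\pm1$, gives two concave *branches* whose maximum is the utility. On branch $\sigma$, utility less expenditure is maximized over $\mathbf R^2$ at

$$\xi_j(p,\sigma)=b+\theta_j+\nu_j\sigma v-a_j\circ p,$$

with value $|\xi_j(p,\sigma)|^2/2$. For given signs $\sigma_j$, these bundles clear the market when

$$p_k=\frac{\sum_ja_{jk}(110+\theta_{jk}+\nu_j\sigma_jv_k)-10N}{\sum_ja_{jk}^2},\qquad k=1,2. \tag{5.0.4}$$

Then $p\in[96,103]^2$, and every $\xi_j(p,\pm1)$ lies in $[3,17]^2$. For large $N$ the same bounds hold if $\sigma_j\in[-1,1]$ and up to two consumers are left out of the sums.

An optimum also maximizes the sum of the branches that are active at it. So it has the form above, and all consumers are flexible for a suitable fixed $K$. Assumptions 1 and 2 also hold for large $K$.

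*Step 2: isolating one consumer.* For a set $T$ of at most two consumers, let $p^T$ minimize

$$Q_T(p)=p\cdot\omega+\sum_{j\notin T}\max_{\sigma=\pm1}\tfrac12|\xi_j(p,\sigma)|^2 .$$

This function is strongly convex with modulus at least $N-|T|$. Its minimizer satisfies (5.0.4), with sums over $j\notin T$ and some $\sigma_j\in[-1,1]$. Restoring one omitted term, or one branch of it, adds a convex function with a subgradient of norm at most $25$ at $p^T$. So it moves the minimizer by at most $30/N$.

For $\nu_j=1$ put $t_j(p)=v\cdot(\theta_j-a_j\circ p)$. Then $t_j$ is Lipschitz with modulus less than $2$, and

$$\tfrac12|\xi_j(p,\sigma)|^2=\tfrac12|\xi_j(p,0)|^2+\sigma t_j(p)+1\qquad(\sigma=\pm1). \tag{5.0.5}$$

Fix $i$ with $\nu_i=1$, and write $p^i=p^{\{i\}}$. Let $E_i$ be the event that

$$|p_1^i-p^i_2|\le\tfrac12,\qquad |t_j(p^i)|>60/N\ \text{ for all } j\ne i\text{ with }\nu_j=1 .$$

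It does not depend on the type of $i$. By (5.0.4) and the law of large numbers, the first condition has probability tending to one.

If the second condition fails for $j$, then $|t_j(p^{\{i,j\}})|\le120/N$. This has probability at most $120/N$, because $p^{\{i,j\}}$ is independent of the type of $j$ and $v\cdot\theta_j$ has density at most $1/2$. Hence $\Pr(E_i)\ge3/4$ for large $N$.

*Step 3: the planner's choice of branch.* Assume $E_i$. Within distance $30/N$ of $p^i$, the best branch of each $j\ne i$ does not change. So $Q_{\{i\}}$ agrees near this ball with a quadratic $Q$.

For $\sigma=\pm1$, let $p^\sigma$ minimize $Q_{\{i\}}+\frac12|\xi_i(\cdot,\sigma)|^2$, and let $W_\sigma$ be the minimum. Then $p^\sigma$ lies in the ball and also minimizes $Q+\frac12|\xi_i(\cdot,\sigma)|^2$. At $p^\sigma$ the maximizing bundles clear the market. So $W_\sigma$ is the greatest welfare attainable when the utility of $i$ is replaced by branch $\sigma$, and $V=\max(W_+,W_-)$.

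Put

$$d=a_i\circ v,\qquad D=\operatorname{diag}\Big(\sum_ja_{j1}^2,\sum_ja_{j2}^2\Big),\qquad\gamma=d\cdot D^{-1}d\ge1/N,$$

and let $\bar p$ minimize $Q+\frac12|\xi_i(\cdot,0)|^2$. By (5.0.5),

$$p^\sigma=\bar p+\sigma D^{-1}d,\qquad W_+-W_-=2t_i(\bar p),\qquad t_i(p^+)=t_i(\bar p)-\gamma .$$

Suppose that

$$0<t_i(\bar p)<\gamma/2. \tag{5.0.6}$$

Then the optimum puts $i$ on branch $+1$, and its multiplier is $p=p^+$. At this price, branch $-1$ offers him utility less expenditure that is higher by $-2t_i(p)>1/N$. He is the only consumer who does not maximize his term of the Lagrangian. Since the optimum is almost surely unique, these events for different $i$ are disjoint up to null sets.

Given $a_i$ and the other types, $t_i(\bar p)$ is affine in $\theta_i$. It equals $v\cdot\theta_i-d\cdot p^i+O(1/N)$, and its gradient is $v+O(1/N)$. So if $|d\cdot p^i|\le1/4$, then (5.0.6) has conditional probability at least $c/N$.

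On $E_i$, the variable $d\cdot p^i=a_{i1}p_1^i-a_{i2}p_2^i$ has conditional density bounded below on $[-1/4,1/4]$. Thus for $0<h\le1/4$,

$$\Pr\big(E_i,\ |d\cdot p^i|\le h,\ (5.0.6)\big)\ge ch/N. \tag{5.0.7}$$

*Step 4: conclusions.* (i) Take $h=1/4$ and sum (5.0.7) over $i$. With probability at least $c$, some consumer does not maximize his term of the Lagrangian at the multiplier.

The dual minimum is attained, because $\omega/N$ is interior to every $X_j$. If the gap were zero, every consumer would maximize his term at a dual minimizer. A consumer with $\nu_j=0$ is smooth and interior, so that minimizer would be the multiplier. Hence the gap is positive.

(ii) Take $h=50/\sqrt N$. Then $|d\cdot p|\le51/\sqrt N$ for large $N$. With $q=a_i\circ p$, put

$$\xi'=\xi_i(p,-1)+2(d\cdot p)\,q/|q|^2 .$$

This point lies in $S_i$ and costs exactly as much as $\xi_i(p,+1)$. On branch $-1$, utility less expenditure at $\xi'$ falls short of its maximum by

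$$2(d\cdot p)^2/|q|^2\le 51^2/(96^2N)<1/N .$$

So consumer $i$ strictly prefers $\xi'$, and the optimum is not competitive at $p$. Any supporting price must be a positive multiple of $p$, again because of the consumers with $\nu_j=0$. Summing (5.0.7) over $i$ gives (ii).

(iii) With $a_j=(1,1)$, everything above holds except the density bound for $d\cdot p^i=p_1^i-p_2^i$ and hence (5.0.7). Let $p^*$ minimize $\mathbf E\,Q_{\{i\}}$. By symmetry between the goods, $p_1^*=p_2^*$.

The gradient of $Q_{\{i\}}$ at $p^*$ exists almost surely. It is a sum of $N-1$ independent centered vectors, each with second moment at most $8$. Strong convexity gives $\mathbf E|p^i-p^*|^2\le8/(N-1)$. By Chebyshev's inequality, $|d\cdot p^i|\le50/\sqrt N$ with probability at least $3/4$.

So for $h=50/\sqrt N$, the event in (5.0.7) now has probability at least $c/N$. The argument for (ii) completes the proof. ■

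## References

[1] Anderson, R. M. 1987. Gap-minimizing prices and quadratic core convergence. *Journal of Mathematical Economics*, 16, 1–15.

[2] Anderson, R. M. 1988. The second welfare theorem with nonconvex preferences. *Econometrica*, 56, 361–382.

[3] Aubin, J.-P. and I. Ekeland. 1976. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1, 225–245.

[4] Beier, R. and B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 855–881.

[5] Caffarelli, L. and X. Cabré. 1995. *Fully Nonlinear Elliptic Equations.* American Mathematical Society.

[6] D'Agata, A. 2012. Existence of an exact Walrasian equilibrium in nonconvex economies. *Economics: The Open-Access, Open-Assessment E-Journal*, 6.

[7] Dey, S. S. and J. Xu. 2026. Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. arXiv:2601.19003.

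[8] Dierker, E., H. Dierker, and W. Trockel. 1984. Price-dispersed preferences and $C^1$ mean demand. *Journal of Mathematical Economics*, 13, 11–42.

[9] Ewald, G., D. G. Larman, and C. A. Rogers. 1970. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17, 1–20.

[10] Farrell, M. J. 1959. The convexity assumption in the theory of competitive markets. *Journal of Political Economy*, 67, 377–391.

[11] Grandmont, J.-M. 1992. Transformations of the commodity space, behavioral heterogeneity, and the aggregation problem. *Journal of Economic Theory*, 57, 1–35.

[12] Guesnerie, R. 1975. Pareto optimality in non-convex economies. *Econometrica*, 43, 1–29.

[13] Hildenbrand, W. 1969. Pareto optimality for a measure space of economic agents. *International Economic Review*, 10, 363–372.

[14] Hübner, T. 2026. Why is the European electricity auction often in equilibrium? Duality gaps in partially nonconvex optimization. arXiv:2503.02464.

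[15] Khan, M. A. and S. Rashid. 1975. Nonconvexity and Pareto optimality in large markets. *International Economic Review*, 16, 222–245.

[16] Mas-Colell, A. 1985. *The Theory of General Economic Equilibrium: A Differentiable Approach.* Cambridge University Press.

[17] Negishi, T. 1960. Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica*, 12, 92–97.

[18] Prescott, E., R. Rogerson, and J. Wallenius. 2009. Lifetime aggregate labor supply with endogenous workweek length. *Review of Economic Dynamics*, 12, 23–36.

[19] Rogerson, R. 1988. Indivisible labor, lotteries and equilibrium. *Journal of Monetary Economics*, 21, 3–16.

[20] Rothenberg, J. 1960. Non-convexity, aggregation, and Pareto optimality. *Journal of Political Economy*, 68, 435–468.

[21] Spingarn, J. E. and R. T. Rockafellar. 1979. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4, 425–430.

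[22] Starr, R. M. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 25–38.

[23] Tarafdar, S. 2010. Optimization in economies with nonconvexities. MS, Arizona State University.
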